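\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\begin{center}
{\sf\LARGE A Short Proof of Cram\'er Type Large Deviations\\[2mm] for Trimmed L-statistics}

\vspace*{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract.} {\small
We give a short proof of Gribkova's (2017) theorem on Cram\'er type large deviations for heavily trimmed $L$-statistics. The hypotheses are hers: a Lipschitz weight function, a quantile function that is H\"older of order $\eps\in(0,1]$ near the two trimming points, positive asymptotic variance, and rate conditions on the trimming fractions and the weights. The range, $o(n^{\eps/(2(2+\eps))})$, is also unchanged. One deterministic inequality compares the statistic with a mean of bounded i.i.d.\ variables. The Dvoretzky--Kiefer--Wolfowitz inequality and Cram\'er's theorem for sums then finish the proof, so no limit theorem for $L$- or $U$-statistics is needed. The argument also bounds the relative error, and it proves her variance-normalized theorem under a weaker condition on the trimming fractions.}

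\medskip
\noindent{\bf Keywords:} {\small trimmed $L$-statistics, large deviations, Kolmogorov distance.}

\noindent{\bf MSC:} {\small 62G30, 60F10, 62E20.}
\end{quote}

\section{Introduction and main results}

Let $X_1,X_2,\dots$ be i.i.d.\ real random variables with distribution function $F$, and write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered values of $X_1,\dots,X_n$. The object of this note is the trimmed $L$-statistic
\begin{equation}\label{Ln}
L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n},
\end{equation}
with real weights $c_{i,n}$ and integers $0\le k_n<n-m_n\le n$. The trimming is heavy: $\alpha_n=k_n/n\to\alpha$ and $\beta_n=m_n/n\to\beta$, where $0<\alpha<1-\beta<1$. The question is how far into the tails the normal approximation to $L_n$ keeps a vanishing relative error.

Callaert et al.~\cite{cvv} gave an answer for smooth $F$, using the representation by exponential order statistics that Bjerve~\cite{bj} had applied to Berry--Esseen bounds. Gribkova~\cite{g17} showed that regularity of $F^{-1}$ is needed only near $\alpha$ and $1-\beta$. Her proof, the only one of that theorem known to us, has three parts.

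1. An identity, whose verification splits into six cases, relates $L_n$ to a non-trimmed $L$-statistic of the Winsorized sample.

2. The large deviation theorems of Vandemaele and Veraverbeke~\cite{vv} and of Bentkus and Zitikis~\cite{bz} are applied to this second statistic. They rest in turn on approximations by $U$-statistics and by statistics of $\omega^2$ type.

3. Five remainder terms are estimated by exponential inequalities for binomial variables and uniform order statistics.

We instead compare $L_n$ directly with a mean of bounded i.i.d.\ variables. The difference is bounded, sample by sample, in terms of the Kolmogorov distance of the underlying uniform sample. There is then only one exceptional event, and the only limit theorem needed is the classical one for sums.

Let us place this argument in the literature. Bounding the remainder of an $L$-functional by means of the Kolmogorov distance is the differential method of Boos~\cite{boos}, who used it for the central limit theorem and the law of the iterated logarithm; see also Serfling~\cite[Chapters 6 and 8]{serf}. Inglot et al.~\cite{ikl} derived relative error results for linear combinations of order statistics from strong approximations of the empirical process. Gao and Zhao~\cite{gz} obtained moderate deviations for $L$-statistics on the logarithmic scale by a delta method. The Winsorization argument is used again in~\cite{g16} for deviations of order $\sqrt{\log n}$. Oliveira et al.~\cite{oor} treat trimmed means with a vanishing trimming fraction, under moment assumptions.

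We now state the results, in the notation of~\cite{g17}. Let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and let $F_n^{-1}$ be the corresponding inverse of the empirical distribution function. Given a function $J$ on an open set $I$ with $[\alpha,1-\beta]\subset I\subseteq(0,1)$, put $c^0_{i,n}=n\int_{(i-1)/n}^{i/n}J(t)\,dt$ and, for large $n$,
\begin{equation}\label{Ln0}
\begin{split}
L_n^0&=n^{-1}\sum_{i=k_n+1}^{n-m_n}c^0_{i,n}X_{i:n}=\int_{\alpha_n}^{1-\beta_n}J(t)F_n^{-1}(t)\,dt,\\
\mu_n&=\int_{\alpha_n}^{1-\beta_n}J(t)F^{-1}(t)\,dt.
\end{split}
\end{equation}
The hypotheses involve one exponent $0<\eps\le1$.

\smallskip
\noindent{\bf (i)} {\it $J$ is Lipschitz on $I$.}

\smallskip
\noindent{\bf (ii)} {\it $F^{-1}$ is H\"older of order $\eps$ on neighborhoods of $\alpha$ and of $1-\beta$.}

\smallskip
\noindent{\bf (iii)} $r_n:=\max(|\alpha_n-\alpha|,|\beta_n-\beta|)=O\bigl(n^{-1/(2+\eps)}\bigr)$.

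\smallskip
\noindent{\bf (iv)} $w_n:=\sum_{i=k_n+1}^{n-m_n}|c_{i,n}-c^0_{i,n}|=O\bigl(n^{1/(2+\eps)}\bigr)$.

\smallskip
\noindent The asymptotic variance is
\begin{equation}\label{sigma}
\sigma^2=\int_\alpha^{1-\beta}\!\!\int_\alpha^{1-\beta}J(u)J(v)\,[\min(u,v)-uv]\,dF^{-1}(u)\,dF^{-1}(v).
\end{equation}
Here the measure $dF^{-1}$ gives mass $F^{-1}(t)-F^{-1}(s)$ to $[s,t)$, and an integral $\int_s^t$ against it is taken over $[s,t)$. Let $\Phi$ be the standard normal distribution function, and set
\[
F_{L_n}(x)=\PP\{\sqrt n\,(L_n-\mu_n)/\sigma\le x\},\qquad z_n=n^{\eps/(2(2+\eps))}.
\]

\begin{theorem}\label{thm1}
Assume {\bf (i)}--{\bf (iv)} and $\sigma>0$. Then, for any $A>0$ and any sequence $a_n\to0$,
\begin{equation}\label{main}
\frac{1-F_{L_n}(x)}{1-\Phi(x)}\to1,\qquad \frac{F_{L_n}(-x)}{\Phi(-x)}\to1\qquad(n\to\infty),
\end{equation}
uniformly in $-A\le x\le a_nz_n$. More precisely, both ratios are equal to $1+O\bigl((1+|x|)/z_n\bigr)$, uniformly in $|x|\le z_n$.
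\end{theorem}

The first assertion is Theorem 1.1 of~\cite{g17}. It follows at once from the second, which is the one we prove in Section~3. We do not claim that this error rate is optimal. Taking $\eps=1$, or $w_n=0$, recovers the two corollaries of~\cite{g17}.

\begin{corollary}
Assume {\bf (i)}--{\bf (iii)} and $\sigma>0$, and let $A>0$, $a_n\to0$. Then \eqref{main} holds for $L_n^0$ uniformly in $-A\le x\le a_nz_n$. If $\eps=1$ and {\bf (iv)} is satisfied, it holds for $L_n$ uniformly in $-A\le x\le a_nn^{1/6}$.
\end{corollary}

For normalization by the exact variance, the condition on the weights is strengthened as in~\cite{g17}.

\smallskip
\noindent{\bf (iv$'$)} $w_n=O\bigl(n^{(1-\eps/2)/(2+\eps)}\bigr)$.

\begin{theorem}\label{thm2}
Assume {\bf (i)}--{\bf (iii)}, {\bf (iv$'$)} and $\sigma>0$, and let $\Var(L_n)$ be finite for all large $n$. Then
\begin{equation}\label{var}
n\sigma^{-2}\Var(L_n)=1+O\bigl(n^{-\eps/(2+\eps)}\bigr).
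\end{equation}
Moreover, for any $A>0$ and $a_n\to0$, relations \eqref{main} remain true uniformly in $-A\le x\le a_nz_n$ when $\sqrt{\Var(L_n)}$ replaces $\sigma/\sqrt n$ in the definition of $F_{L_n}$.
\end{theorem}

This contains Theorem 1.2 of~\cite{g17}, which requires, in place of {\bf (iii)}, the stronger bound $r_n=O\bigl(n^{-[1+\eps(1-\eps)/2]/(2+\eps)}(\log n)^{-\eps/2}\bigr)$.

\section{The method (representation for $L_n$ by a sum of bounded i.i.d.\ variables)}

Write $Q=F^{-1}$. We may take $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$, so that $F_n^{-1}=Q\circ G_n^{-1}$. Put
\[
D_n=\sup_{0\le u\le1}|G_n(u)-u|,\qquad
Y_i=\int_\alpha^{1-\beta}J(u)\bigl(u-\one\{U_i\le u\}\bigr)\,dQ(u).
\]
The $Y_i$ are i.i.d., bounded and centered. Their variance is $\sigma^2$, because $\one\{U_i\le u\}$ and $\one\{U_i\le v\}$ have covariance $\min(u,v)-uv$. Define $R_n$ by
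\begin{equation}\label{repr}
L_n-\mu_n=n^{-1}\sum_{i=1}^nY_i+R_n.
\end{equation}

\begin{lemma}\label{lem}
Under {\bf (i)} and {\bf (ii)} there are constants $d,C>0$, depending neither on $n$ nor on the sample, such that
\begin{equation}\label{bound}
|R_n|\le C\bigl[D_n(D_n+r_n)^\eps+w_n/n\bigr]\qquad\text{whenever } D_n\le d \text{ and } r_n\le d.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} From now on $C$ denotes constants of this kind, not always the same. Choose $d$ so small that $[a,b]:=[\alpha-2d,\,1-\beta+2d]\subset I$ and that $Q$ is H\"older within distance $3d$ of $\alpha$ and of $1-\beta$.

The definition of the inverse gives $|G_n^{-1}(t)-t|\le D_n$. So for $t\in[\alpha_n,1-\beta_n]$, both $t$ and $G_n^{-1}(t)$ lie in $[a,b]$. In particular, every order statistic in \eqref{Ln} lies in $[Q(a),Q(b)]$, whence
\begin{equation}\label{weights}
|L_n-L_n^0|\le Cw_n/n.
\end{equation}
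Since $u<G_n^{-1}(t)$ if and only if $G_n(u)<t$, we also have, for the same $t$,
\[
Q(G_n^{-1}(t))-Q(t)=\int_a^b\bigl(\one\{G_n(u)<t\}-\one\{u<t\}\bigr)\,dQ(u).
\]
Let $J_n$ and $J_\infty$ equal $J$ on $[\alpha_n,1-\beta_n)$ and on $[\alpha,1-\beta)$ respectively, and vanish elsewhere. Multiply the last display by $J_n(t)$ and integrate in $t$. By Fubini's theorem,
\begin{equation}\label{parts}
L_n^0-\mu_n=\int_a^b\int_{G_n(u)}^uJ_n(t)\,dt\,dQ(u),
\end{equation}
where the inner integral is oriented. Subtracting $n^{-1}\sum_iY_i=\int_a^bJ_\infty(u)(u-G_n(u))\,dQ(u)$ gives
\begin{equation}\label{key}
L_n^0-\mu_n-n^{-1}\sum_{i=1}^nY_i=\int_a^b\int_{G_n(u)}^u\bigl[J_n(t)-J_\infty(u)\bigr]\,dt\,dQ(u).
\end{equation}

The inner integral runs over an interval of length at most $D_n$, on which $|t-u|\le D_n$. Let $H$ be the set of $u$ within distance $D_n+r_n$ of $\alpha$ or $1-\beta$. The integrand is bounded, and by {\bf (ii)} the $dQ$-measure of $H$ is at most $C(D_n+r_n)^\eps$. Hence $H$ contributes at most $CD_n(D_n+r_n)^\eps$ in absolute value.

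If $u\notin H$, then $t\in[\alpha_n,1-\beta_n)$ exactly when $u\in[\alpha,1-\beta)$. The integrand is then $0$ or $J(t)-J(u)$, so by {\bf (i)} its absolute value is at most $CD_n$. As $Q(b)-Q(a)<\infty$, these $u$ contribute at most $CD_n^2\le CD_n^{1+\eps}$. Together with \eqref{weights}, this proves \eqref{bound}. \qed

\medskip
A word on the sources of the lemma. Identity \eqref{parts} is the usual integration by parts for $L$-functionals, and $Y_i$ is the usual influence variable \cite{boos,serf}. The weights are handled in \eqref{weights} as in~\cite{g17}. The step that shortens the proof is to keep the moving cut-offs inside $J_n$. The single integral \eqref{key} then accounts for the variation of $J$, the jumps of the weight function at the trimming points, and the drift of $\alpha_n$ and $\beta_n$.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

Put
\[
T_n=\frac{\sqrt n\,(L_n-\mu_n)}{\sigma},\qquad S_n=\frac{Y_1+\dots+Y_n}{\sigma\sqrt n},\qquad \bPhi=1-\Phi,\qquad \phi=\Phi'.
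\]
We use two classical results. The first is the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{dkw}, with Massart's constant~\cite{mas}:
\begin{equation}\label{DKW}
\PP\{D_n>h\}\le2e^{-2nh^2},\qquad h>0.
\end{equation}
The second is Cram\'er's theorem (Petrov~\cite[Chapter VIII]{pet}). For any bounded i.i.d.\ variables $Y_i$ with mean $0$ and variance $\sigma^2>0$, it gives
\begin{equation}\label{Cramer}
\PP\{S_n>y\}=\bPhi(y)\bigl[1+O\bigl((1+|y|)^3/\sqrt n\bigr)\bigr],\qquad\text{uniformly in }|y|\le2n^{1/6}.
\end{equation}
(For $y\le1$ this follows already from the Berry--Esseen bound.)

We also need the elementary bound $\phi(y)/\bPhi(y)\le C(1+|y|)$, $y\in\mathbb R$, which follows from $\bPhi(y)\sim\phi(y)/y$ as $y\to\infty$. Since $\phi/\bPhi=-(\log\bPhi)'$, it shows that for each fixed $K$
\begin{equation}\label{shift}
\bPhi(y)=\bPhi(x)\bigl[1+O\bigl((1+|x|)/z_n\bigr)\bigr],\qquad\text{uniformly in }|x|\le z_n,\ |y-x|\le K/z_n.
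\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.} Let $h_n=n^{-1/(2+\eps)}$, so that
\[
\sqrt n\,h_n=z_n,\qquad h_n^\eps=z_n^{-2},\qquad z_n^3\le\sqrt n.
\]
Conditions {\bf (iii)} and {\bf (iv)} say that $r_n=O(h_n)$ and $w_n/\sqrt n=O(1/z_n)$. For large $n$, Lemma~\ref{lem} therefore gives, on the event $\{D_n\le h_n\}$,
\[
|T_n-S_n|=\sqrt n\,|R_n|/\sigma\le C\bigl(z_nh_n^\eps+1/z_n\bigr)<\delta:=K/z_n,
\]
with a suitable constant $K$. By \eqref{DKW}, this event fails with probability at most $2e^{-2z_n^2}$. Thus
\begin{equation}\label{sandwich}
\PP\{S_n>x+\delta\}-2e^{-2z_n^2}\le\PP\{T_n>x\}\le\PP\{T_n\ge x\}\le\PP\{S_n>x-\delta\}+2e^{-2z_n^2}.
\end{equation}

Let $|x|\le z_n$. Since $z_n^3\le\sqrt n$, the error term in \eqref{Cramer} at $y=x\pm\delta$ is $O((1+|x|)/z_n)$. Combining this with \eqref{shift}, we get
\[
\PP\{S_n>x\pm\delta\}=\bPhi(x)\bigl[1+O\bigl((1+|x|)/z_n\bigr)\bigr].
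\]
Also,
\[
e^{-2z_n^2}/\,\bPhi(x)\le e^{-2z_n^2}/\,\bPhi(z_n)\le Cz_ne^{-3z_n^2/2}=O(1/z_n).
\]
Dividing \eqref{sandwich} by $\bPhi(x)$ proves the claim for the first ratio in \eqref{main}. Relations \eqref{Cramer} and \eqref{sandwich} hold equally for $-S_n$ and $-T_n$. As $F_{L_n}(-x)=\PP\{-T_n\ge x\}$, the claim for the second ratio follows too. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.} Condition {\bf (iv$'$)} says that $w_n/\sqrt n=O(z_n^{-2})$. It implies {\bf (iv)}, so Theorem~\ref{thm1} applies. We check below that
\begin{equation}\label{crude}
\EE R_n^4=O(1).
\end{equation}
Integrating \eqref{DKW} gives $\EE D_n^q=O(n^{-q/2})$ for each $q>0$. We use Lemma~\ref{lem} on $\{D_n\le d\}$ and the Cauchy--Schwarz inequality on the complement:
\begin{align*}
n\EE R_n^2&\le C\bigl[n\EE D_n^{2+2\eps}+nr_n^{2\eps}\,\EE D_n^2+w_n^2/n\bigr]+n\bigl(\EE R_n^4\;\PP\{D_n>d\}\bigr)^{1/2}\\
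&=O\bigl(n^{-\eps}+h_n^{2\eps}+z_n^{-4}+ne^{-nd^2}\bigr)=O(z_n^{-4}).
\end{align*}
Let $\lambda_n=\sqrt{\Var(T_n)}$. Since $\Var(S_n)=1$, the triangle inequality in $L^2$ yields
\[
|\lambda_n-1|\le(n\EE R_n^2)^{1/2}/\sigma=O(z_n^{-2}),
\]
which proves \eqref{var}. The new normalization replaces $F_{L_n}(\pm x)$ by $F_{L_n}(\pm\lambda_nx)$. Uniformly in $-A\le x\le a_nz_n$ we have $\lambda_nx=o(z_n)$ and $\lambda_nx-x=O(1/z_n)$. The second assertion thus follows from Theorem~\ref{thm1} and \eqref{shift}.

\smallskip
\noindent{\bf Proof of \eqref{crude}.} We first show that the tails of $F$ decay at least polynomially. By Theorem~\ref{thm1}, $L_n$ is not constant for large $n$. So we can fix $N$ such that $\EE L_N^2<\infty$ and $L_N$ has a nonzero weight. Let $j$ be the largest index of such a weight, and choose $B$ with $\PP\{|X_1|\le B\}\ge1/2$. For $t>B$, the event
\[
\{|X_i|\le B\text{ for }i<j,\quad X_i>t\text{ for }j\le i\le N\}
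\]
has probability at least $2^{-N}\PP\{X_1>t\}^N$. On this event, $N|L_N|\ge|c_{j,N}|\,t-B\sum_i|c_{i,N}|$. Chebyshev's inequality then gives $\PP\{X_1>t\}=O(t^{-2/N})$ as $t\to\infty$. The same argument applies to the sample $-X_1,\dots,-X_N$, and so
\[
p(t):=\PP\{|X_1|>t\}=O(t^{-2/N}).
\]

What remains is a standard moment bound for central order statistics (cf.~\cite{g95}). Put $\theta=\min(\alpha,\beta)/2$ and $M_n=\max(|X_{k_n+1:n}|,|X_{n-m_n:n}|)$. Choose $t_0\ge1$ such that $2p(t)^\theta\le t^{-\theta/N}$ for $t\ge t_0$. For large $n$, the event $M_n>t$ forces at least $\theta n$ of the values $|X_1|,\dots,|X_n|$ to exceed $t$. A union bound over subsets gives, for all large $n$,
\[
\PP\{M_n>t\}\le2^np(t)^{\theta n}\le t^{-\theta n/N}\le t^{-5},\qquad t\ge t_0.
\]
Hence $\EE M_n^4=O(1)$. The quantities $n^{-1}\sum_i|c_{i,n}|$, $\mu_n$ and $Y_i$ are bounded, so \eqref{repr} gives $|R_n|\le C(1+M_n)$. This proves \eqref{crude}, and with it Theorem~\ref{thm2}. \qed

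\end{document}
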